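\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\transp}{\mathsf T}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of Polyhedrality for the $k$-aggregation Closure of Covering Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Zhu's theorem that the $k$-aggregation closure of every covering set is polyhedral. We prove, more generally, that any intersection of sets of the form $\conv(S)+\R^n_+$ with $S\subseteq\N^n$ is a rational polyhedron. The argument consists of one separation step and one application of Dickson's Lemma. An example shows that the closure need not be the intersection of finitely many aggregation cuts. The same example refutes an intermediate proposition of the original proof.
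\end{abstract}

\end{frontmatter}

\section{Introduction}

The closure of a family of cutting-planes is the set of points that satisfy all of them. The family is usually infinite, so one has to ask whether its closure is a polyhedron. Many families consist of all the inequalities valid for the integer hulls of certain relaxations. In covering problems these hulls are closed under increasing any coordinate, which suggests the following definition.

\begin{definition}
For $S\subseteq\N^n$, the \textbf{dominant} of $S$ is $D(S):=\conv(S)+\R^n_+$. For a family $\cS$ of subsets of $\N^n$, the \textbf{closure} of $\cS$ is
\[
K(\cS):=\{x\in\R^n_+\mid x\in D(S)\ \ \forall S\in\cS\}.
\]
\end{definition}

Closures of this kind are polyhedral without any assumption on the family.

\begin{theorem}\label{thm:general}
For every family $\cS$ of subsets of $\N^n$, the closure $K(\cS)$ is a rational polyhedron.
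\end{theorem}

The main theorem of Zhu \cite{Zhu}, which we recall next, is a special case.

\subsection{$k$-aggregation Closure}

Following Bodur et al.\ \cite{BDDMP}, a \emph{covering set} is a set
\[
Q=\{x\in\R^n_+\mid (a^i)^\transp x\ge b_i\ \ \forall i\in I\},\qquad a^i\in\R^n_+,\ b_i\in\R_+ .
\]
The index set $I$ may be infinite and the data may be irrational. When $I$ is finite, $Q$ is a \emph{covering polyhedron}. Let
\[
\sigma_Q(f):=\sup\{f^\transp x\mid x\in Q\},\qquad
\Lambda(Q):=\{f\in\R^n\mid \sigma_Q(f)<\infty\}.
\]
The \emph{$k$-aggregation closure} of $Q$, in the form given by Del Pia et al.\ \cite{DGLZ} and used in \cite{Zhu}, is
\begin{equation}\label{eq:agg}
\cA_k(Q):=\bigcap_{f^1,\ldots,f^k\in\Lambda(Q)}
\conv\big(\{x\in\N^n\mid (f^j)^\transp x\le\sigma_Q(f^j)\ \ \forall j\in[k]\}\big).
\end{equation}

Bodur et al.\ \cite{BDDMP} proved polyhedrality for packing and covering polyhedra whose constraint matrix has no zero entry, and asked about the general case. Del Pia et al.\ \cite{DGLZ} settled the packing case, including non-polyhedral sets, by showing that the down-closed subsets of $\N^n$ are well-quasi-ordered by inclusion. Pashkovich et al.\ \cite{PPP} treated both packing and covering polyhedra. They use induction on the dimension for the sparse cuts and Dickson's Lemma on $n$-tuples of lattice points for the dense ones. Their covering argument also uses a uniform bound that comes from the finiteness of $I$. The statement for all covering sets is due to Zhu \cite{Zhu}. We prove it in the following form, which includes rationality.

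\begin{theorem}\label{thm:main}
For every covering set $Q$ and every $k\in\N$, the set $\cA_k(Q)$ is a rational covering polyhedron.
\end{theorem}

The argument in \cite{Zhu} works in the cone of valid inequalities. It combines a semi-infinite Farkas Lemma, a description of the extreme rays of a closed conical hull, a projection lemma, induction on the dimension, and the well-quasi-ordering theorem of \cite{DGLZ}. One of its steps fails for non-polyhedral $Q$, as we explain in Sect.~\ref{sec:example}. The proof below uses none of these tools. Its only outside ingredient is the textbook fact that the dominant of a finite set of integer points is a rational polyhedron.

Several of its ideas have precedents. Dickson's Lemma was applied to cutting-plane closures by Averkov \cite{Averkov}, and later in \cite{DGLZ,PPP,Zhu}. The finiteness of the set of lattice points below a hyperplane with positive normal underlies the dense case in \cite{BDDMP,Zhu}. The closest in method is Maclagan's proof that antichains of artinian monomial ideals are finite \cite[Lemma~5.1]{Maclagan}. She repeatedly passes to a subfamily whose members share a new monomial from a finite list, and so builds an impossible ascending chain. We follow that pattern. Here the finite list is produced by a separating hyperplane, and the property inherited by the subfamily is the non-polyhedrality of its closure.

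Sect.~\ref{sec:general} proves Theorem~\ref{thm:general}. Sect.~\ref{sec:covering} deduces Theorem~\ref{thm:main} and then gives the example, which the proof does not use.

\paragraph{Notation}
We write $\N=\{0,1,2,\ldots\}$ and $[k]=\{1,\ldots,k\}$. Inequalities between vectors are componentwise. Note that $D(\emptyset)=\emptyset$, which is a rational polyhedron, and that the closure of the empty family is $\R^n_+$.

\section{Polyhedrality of Intersections of Dominants}\label{sec:general}

By the Minkowski--Weyl Theorem \cite[Sect.~7.2]{Schrijver}, $D(V)$ is a rational polyhedron for every finite $V\subseteq\N^n$. We also need the following classical lemma, whose proof we recall.

\begin{lemma}[Dickson's Lemma \cite{Dickson}]\label{lem:dickson}
For every infinite sequence $z^1,z^2,\ldots$ in $\N^n$ there are $i<j$ with $z^i\le z^j$.
\end{lemma}

\begin{proof}
An infinite sequence in $\N$ has a constant infinite subsequence if it is bounded, and an increasing one otherwise. Apply this to the $n$ coordinates in turn.
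\end{proof}

Fix a family $\cS$ of subsets of $\N^n$. For a finite set $V\subseteq\N^n$, let
\[
\cS_V:=\{S\in\cS\mid V\subseteq S\},\qquad K_V:=K(\cS_V).
\]
Then $K_\emptyset=K(\cS)$, and $D(V)\subseteq K_V$ for every $V$. When this inclusion is strict, the family $\cS_V$ can be covered by finitely many subfamilies, each having a new common point.

\begin{lemma}\label{lem:split}
If $V\subseteq\N^n$ is finite and $K_V\ne D(V)$, then there is a non-empty finite set $Z\subseteq\N^n\setminus D(V)$ such that
\[
K_V=\bigcap_{z\in Z}K_{V\cup\{z\}}.
\]
\end{lemma}

\begin{proof}
Pick $x\in K_V\setminus D(V)$. There is a vector $c$ with all entries positive such that
\begin{equation}\label{eq:sep}
c^\transp x<c^\transp v\qquad\forall v\in V.
\end{equation}
This is trivial if $V=\emptyset$. Otherwise, take an inequality $c^\transp y\ge\delta$ that is valid for the polyhedron $D(V)$ and violated by $x$. Then \eqref{eq:sep} holds, and $c\ge0$ because $D(V)$ contains a translate of $\R^n_+$. The finitely many strict inequalities \eqref{eq:sep} remain true when we add a sufficiently small $\varepsilon>0$ to every entry of $c$.

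Let
\[
Z:=\{z\in\N^n\mid c^\transp z\le c^\transp x\}.
\]
This set contains $0$, and it is finite because the entries of $c$ are positive. It is disjoint from $D(V)$, since \eqref{eq:sep} and $c\ge0$ give $c^\transp y>c^\transp x$ for all $y\in D(V)$.

Now let $S\in\cS_V$. Since $x\in D(S)$, we have $x\ge y$ for some convex combination $y$ of points of $S$. One of these points, say $z$, satisfies $c^\transp z\le c^\transp y\le c^\transp x$. So every member of $\cS_V$ meets $Z$, that is,
\[
\cS_V=\bigcup_{z\in Z}\cS_{V\cup\{z\}}.
\]
The closure of a union of families is the intersection of their closures, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Call a finite set $V\subseteq\N^n$ \emph{bad} if $K_V$ is not a rational polyhedron. If $V$ is bad, then $K_V\neq D(V)$, so Lemma~\ref{lem:split} applies. A finite intersection of rational polyhedra is a rational polyhedron, hence $V\cup\{z\}$ is bad for some $z\in\N^n\setminus D(V)$.

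Suppose that $\emptyset$ is bad. Repeating this step gives an infinite sequence $z^1,z^2,\ldots$ in $\N^n$ with $z^j\notin D(\{z^1,\ldots,z^{j-1}\})$ for all $j$. In particular there are no $i<j$ with $z^i\le z^j$, contrary to Lemma~\ref{lem:dickson}. Therefore $K(\cS)=K_\emptyset$ is a rational polyhedron.
\end{proof}

\section{$k$-aggregation Closure of Covering Sets}\label{sec:covering}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
If $k=0$, then $\cA_k(Q)=\R^n_+$. If $k\ge1$ and $Q=\emptyset$, then $\cA_k(Q)=\emptyset$. Both sets are rational covering polyhedra, so assume that $k\ge1$ and $Q\ne\emptyset$.

Since $Q$ contains a translate of $\R^n_+$, every $f\in\Lambda(Q)$ satisfies $f\le0$. Let $\cS$ be the family of subsets of $\N^n$ whose convex hulls are intersected in \eqref{eq:agg}. Each $S\in\cS$ then satisfies $S=S+\N^n$, and so
\[
\conv(S)=\conv(S)+\conv(\N^n)=D(S).
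\]
Hence $\cA_k(Q)=K(\cS)$, which is a rational polyhedron by Theorem~\ref{thm:general}.

Finally, $\cA_k(Q)$ contains $\conv(Q\cap\N^n)$, and thus a translate of $\R^n_+$. So each inequality $a^\transp x\ge b$ in a finite rational description of $\cA_k(Q)$ has $a\ge0$. As $\cA_k(Q)\subseteq\R^n_+$, we may add $x\ge0$ and replace each $b$ by $\max\{b,0\}$. This describes $\cA_k(Q)$ as a rational covering polyhedron.
\end{proof}

Polyhedrality used only the identity $S=S+\N^n$. The proof therefore also applies to the definition in \cite{BDDMP}, where the $k$ inequalities are non-negative combinations of the constraints of $Q$.

\subsection{Finitely Many Aggregation Cuts Need Not Suffice}\label{sec:example}

A \emph{$k$-aggregation cut} is an inequality valid for one of the hulls in \eqref{eq:agg}. Theorem~\ref{thm:main} does not say that finitely many such cuts describe $\cA_k(Q)$, and in general they do not. We show this with a hyperbola, as Zhu did for the Chv\'atal--Gomory closure in \cite[Example~1]{ZhuCG}.

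\begin{example}\label{ex:hyperbola}
Let $k\ge1$ and
\[
Q=\{x\in\R^2_+\mid tx_1+x_2/t\ge2\ \ \forall t>0\}=\{x\in\R^2_+\mid x_1x_2\ge1\}.
\]
The inequalities appearing in \eqref{eq:agg} are $a^\transp x\ge2\sqrt{a_1a_2}$ for $a\in\R^2_+$. Each of them holds at $(0,N)$ for all sufficiently large $N\in\N$. The same is therefore true of any finite set of $k$-aggregation cuts.

On the other hand, a point of $\N^2$ with $tx_1+x_2/t\ge2$ has $x_1\ge1$ or $x_2\ge2t$. Thus
\begin{equation}\label{eq:cuts}
x_1+\frac{x_2}{2t}\ge1
\end{equation}
is a $k$-aggregation cut for every $t>0$. Letting $t\to\infty$ shows that $x_1\ge1$ is valid for $\cA_k(Q)$, and by symmetry so is $x_2\ge1$. Since $(1,1)+\N^2\subseteq Q$, we obtain $\cA_k(Q)=(1,1)+\R^2_+$. This polyhedron contains no point $(0,N)$.
\end{example}

Proposition~3 of \cite{Zhu} asserts that the cone generated by the facet-defining inequalities of the hulls in \eqref{eq:agg}, together with $x\ge0$ and $0\le1$, is topologically closed. In Example~\ref{ex:hyperbola} this cone contains the cuts \eqref{eq:cuts}, by Farkas' Lemma. It does not contain their limit $x_1\ge1$, because each of its members holds at $(0,N)$ for large $N$. The error is in the proof of the projection lemma \cite[Lemma~7]{Zhu}, which takes the componentwise maximum of an infinite set of integer vectors that may be unbounded. In the example, the value $x_1=0$ occurs in every hull but not in their intersection.

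\section{Conclusion}

The $k$-aggregation closure of a covering set is polyhedral because every intersection of dominants of subsets of $\N^n$ is. Neither the value of $k$ nor the way the relaxations are generated matters, so the same proof applies to any closure defined by integer hulls of covering relaxations. The finite description it yields comes from dominants $D(V)$ of finite sets, which need not be among the hulls being intersected. Example~\ref{ex:hyperbola} shows that this freedom is necessary. The argument gives no bound on the number of facets of the closure.

\begin{thebibliography}{9}

\bibitem{Averkov}
Gennadiy Averkov.
\newblock On finitely generated closures in the theory of cutting planes.
\newblock {\em Discrete Optimization}, 9(4):209--215, 2012.

\bibitem{BDDMP}
Merve Bodur, Alberto Del~Pia, Santanu~S. Dey, Marco Molinaro, and Sebastian Pokutta.
\newblock Aggregation-based cutting-planes for packing and covering integer programs.
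\newblock {\em Mathematical Programming}, 171:331--359, 2018.

\bibitem{DGLZ}
Alberto Del~Pia, Dion Gijswijt, Jeff Linderoth, and Haoran Zhu.
\newblock Integer packing sets form a well-quasi-ordering.
\newblock {\em Operations Research Letters}, 49(2):226--230, 2021.

\bibitem{Dickson}
Leonard~E. Dickson.
\newblock Finiteness of the odd perfect and primitive abundant numbers with $n$ distinct prime factors.
\newblock {\em American Journal of Mathematics}, 35(4):413--422, 1913.

\bibitem{Maclagan}
Diane Maclagan.
\newblock Antichains of monomial ideals are finite.
\newblock {\em Proceedings of the American Mathematical Society}, 129(6):1609--1615, 2001.
\newblock arXiv:math/9909168.

\bibitem{PPP}
Kanstantsin Pashkovich, Laurent Poirrier, and Haripriya Pulyassary.
\newblock The aggregation closure is polyhedral for packing and covering integer programs.
\newblock {\em Mathematical Programming}, 195:1135--1147, 2022.
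\newblock arXiv:1910.03404.

\bibitem{Schrijver}
Alexander Schrijver.
\newblock {\em Theory of Linear and Integer Programming}.
\newblock John Wiley \& Sons, 1986.

\bibitem{Zhu}
Haoran Zhu.
\newblock The $k$-aggregation closure for covering sets.
\newblock arXiv:1911.12943, first posted 2019.
\newblock Another version is titled {\em Characterization of the cutting-plane closure}.

\bibitem{ZhuCG}
Haoran Zhu.
\newblock On the polyhedrality of the Chv\'atal--Gomory closure.
\newblock arXiv:2106.00295, 2021.

\end{thebibliography}

\end{document}
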